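\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openquestion}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\bpi}{\bar\pi}
\newcommand{\bPi}{\bar\Pi}
\DeclareMathOperator{\relint}{rel\,int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cDiv}{\mathsf{Div}}
\newcommand{\cNear}{\mathsf{Near}}
\newcommand{\cLess}{\mathsf{Less}}
\newcommand{\cSmall}{\mathsf{Small}}
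\newcommand{\cMul}{\mathsf{Mul}}

\title[Recognizing and classifying extreme functions]{Extreme functions of the single-row infinite group problem are easy to recognize and impossible to classify}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove two results on piecewise linear functions for the single-row infinite group problem of Gomory and Johnson. First, extremality of a function with rational data, continuous or not, can be decided in polynomial time. This answers a question of Basu, Hildebrand and K\"oppe and, unless $\mathrm P=\mathrm{NP}$, refutes their conjecture that the problem is weakly NP-hard. Second, the extreme functions admit no effective classification, even those that are continuous and have three slopes and a fixed number of breakpoints. Every recursively enumerable set of rationals in $[0,1]$ is a coordinate projection of the set of extreme members of a linearly parametrized family of three-slope functions. For a suitable constant $n$, it is undecidable whether a given cut is dominated by the cut of a continuous extreme function with at most $n$ breakpoints. By the Gomory--Johnson 2-Slope Theorem, three slopes are the fewest for which this can happen.
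\end{abstract}

\maketitle

{\scriptsize\tableofcontents}

\section{Introduction}

Gomory and Johnson \cite{GJ72} showed that a cutting plane can be read off a row of a simplex tableau by evaluating one function $\pi\colon\R\to\R$ at the entries of the row. The functions that play the role of facets in this theory are the \emph{extreme functions} of the \emph{infinite group problem} $R_f(\R,\Z)$. Two questions about them run through the survey of Basu, Hildebrand and K\"oppe \cite{Light}. How hard is it to tell whether a given function is extreme? And can one say what all the extreme functions are? We answer both for piecewise linear functions with rational data. Throughout, $f\in(0,1)$ is rational and $\N=\{1,2,\dots\}$.

\subsection{Testing one function}
The first extremality test \cite{BHK1} works on the grid $\frac1q\Z$ that contains the breakpoints. Its running time is polynomial in $q$, and hence can be exponential in the size of the input. Grid-free methods were developed by Hong, K\"oppe and Zhou \cite{HKZ5} and by Hildebrand, K\"oppe and Zhou \cite{HKZ7}, without a polynomial bound. The existence of a polynomial-time test is Open question~7.2 in \cite{Light}, and in \cite[section~1]{BHK1} the problem is conjectured to be weakly NP-hard.

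\begin{theorem}\label{thm:poly}
The following problem can be solved in polynomial time.
\begin{quote}
The input is a piecewise linear, possibly discontinuous, minimal function $\pi$ for $R_f(\R,\Z)$. It is specified by $f$, its breakpoints, and its values and one-sided limits there, all rational and written in binary. Decide whether $\pi$ is extreme.
\end{quote}
\end{theorem}

\subsection{Classifying all functions}
The survey names the classification of extreme functions as the main goal of the subject, while doubting that a simple one exists \cite[section~2.4]{Light}. The model result is the 2-Slope Theorem \cite{GJ72}: a continuous piecewise linear minimal function with two slopes is extreme. Beyond two slopes there is a compendium of parametrized families \cite{GJ03,Light,KZcomp}, and K\"oppe and Zhou \cite{KZauto} have begun to compute by machine which members of a family are extreme.

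If the number of breakpoints is unbounded, extreme functions are plentiful. They can have any number of slopes \cite{BCDP}, they are dense among the continuous minimal functions \cite{BHM}, and they dominate every valid inequality for a rational single-row corner polyhedron \cite{KZinject}. So the natural objects to classify are the extreme functions with at most $n$ breakpoints, which depend on finitely many parameters. The example in \cite[section~5]{BHK1} shows that the answer can involve the irrationality of a parameter. This leaves room for a classification by inequalities and a few simple arithmetic conditions. We show that, on the contrary, every recursively enumerable condition occurs.

A \emph{linear family} on a cube $C\subseteq\R^d$ consists of continuous piecewise linear functions $\pi_\xi$, $\xi\in C$, with breakpoints $0=x_0(\xi)<\dots<x_n(\xi)=1$, such that each $x_i(\xi)$ and each $\pi_\xi(x_i(\xi))$ is an affine function of $\xi$ with rational coefficients.

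\begin{theorem}\label{thm:univ}
For every recursively enumerable set $\cA\subseteq\Q\cap[0,1]$ there is a linear family of minimal functions for $R_f(\R,\Z)$, all with the same three slopes, such that
\[
\{\,\xi_1\mid \xi\in C,\ \pi_\xi\text{ is extreme}\,\}
=\{\,\xi_1\mid \xi\in C\cap\Q^d,\ \pi_\xi\text{ is extreme}\,\}=\cA .
\]
\end{theorem}

No other subsets of $\Q\cap[0,1]$ occur, because the middle set is recursively enumerable by Theorem~\ref{thm:poly}. The next theorem refers to no particular family. One should be able to look up, in any classification, whether some entry yields a given cut. This cannot be done.

\begin{theorem}\label{thm:lookup}
For every rational $f\in(0,1)$ there is an integer $n$ such that no algorithm solves the following problem.
\begin{quote}
The input consists of rationals $p_1,\dots,p_m$ and $c_1,\dots,c_m\ge0$ such that $\sum_jc_jy_j\ge1$ for all $y\in\Z^m_+$ with $\sum_jp_jy_j\in f+\Z$. Decide whether some continuous piecewise linear extreme function $\pi$ with at most $n$ breakpoints in $[0,1)$ satisfies $\pi(p_j)\le c_j$ for all $j$.
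\end{quote}
This remains true if $\pi$ is required to have three slopes, or rational data, or both. If $\pi$ is required to have two slopes, the problem is decidable for every $n$.
\end{theorem}

\subsection{Methods and their sources}
The one-dimensional additivity relations of a piecewise linear function act on its perturbations by partial translations and reflections \cite{BHK1,HKZ7}. These form a \emph{system of isometries} in the sense of \cite{GLP}. For integer data, Agol, Hass and Thurston \cite{AHT} count the orbits of such a system in polynomial time. Theorem~\ref{thm:poly} is a reduction to their algorithm.

For the other two theorems we let the system depend linearly on parameters. It is easy to make it express divisibility. That alone does not suffice, since the existential theory of addition and divisibility is decidable \cite{Bel,Lip}. The main new step, Lemma~\ref{lem:small}, extracts a nonlinear inequality from the self-similarity of certain systems with three pairings. These systems and their reduction step are known from the Arnoux--Rauzy algorithm \cite{AR}, from the Fine--Wilf theorem for three periods \cite{CMR}, and from the work of Dynnikov and others on the Rauzy gasket (see \cite{DHS}). Given the inequality, multiplication follows by a congruence argument of a kind that is standard in work on Hilbert's tenth problem \cite{Mat}. Finally, we realize an arbitrary linearly parametrized system by three-slope functions; the example in \cite[section~5]{BHK1} is a forerunner of this construction.

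\subsection{Outline of the paper}
Section~\ref{sec:prelim} recalls what we need about perturbations. Section~\ref{sec:poly} proves Theorem~\ref{thm:poly} and can be read independently of what follows. Section~\ref{sec:arith} encodes arithmetic in pairing systems. Section~\ref{sec:real} turns these systems into minimal functions and proves Theorem~\ref{thm:univ}. Section~\ref{sec:lookup} proves Theorem~\ref{thm:lookup}.

\section{The single-row infinite group problem}\label{sec:prelim}

\subsection{Minimal functions and extreme functions}
A function $\pi\colon\R\to\R_+$ is \emph{valid} for $R_f(\R,\Z)$ if $\sum_r\pi(r)y(r)\ge1$ for every finitely supported $y\colon\R\to\Z_+$ with $\sum_r r\,y(r)\in f+\Z$. A valid function is \emph{minimal} if no other valid function lies below it, and \emph{extreme} if it is not the midpoint of two distinct valid functions. Extreme functions are minimal. Write $\Delta\pi(x,y)=\pi(x)+\pi(y)-\pi(x+y)$.

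\begin{theorem}[Gomory and Johnson \cite{GJ72}]\label{thm:GJ}
A nonnegative function $\pi$ is minimal if and only if it vanishes on $\Z$, is subadditive \textup{(}$\Delta\pi\ge0$\textup{)}, and is symmetric \textup{(}$\pi(x)+\pi(f-x)=1$ for all $x$\textup{)}. Such a function has period $1$.
\end{theorem}

A function $\bpi$ is an \emph{effective perturbation} of a minimal function $\pi$ if both $\pi\pm\epsilon\bpi$ are minimal for some $\epsilon>0$. Then $\bpi$ is periodic, $\bpi(0)=\bpi(f)=0$, and $\epsilon|\Delta\bpi|\le\Delta\pi$. We use three known facts.
\begin{enumerate}[(P1)]
\item A minimal function is extreme if and only if its only effective perturbation is $0$. If it is continuous piecewise linear, its effective perturbations are Lipschitz continuous \cite[Lemma~2.11]{Light}.
\item (Interval Lemma.) If $\bpi$ is bounded and $\Delta\bpi=0$ on a nonempty open convex subset of $\R^2$, then $\bpi$ is affine, with one common slope, on the three images of this set under $(x,y)\mapsto x$, $y$ and $x+y$ \cite[Theorem~4.3]{Light}. We call these images its \emph{projections}.
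\item If a piecewise linear minimal function with breakpoints in $\frac1q\Z$ is not extreme, then it has a nonzero effective perturbation that is piecewise linear with breakpoints in $\frac1{4q}\Z$. Both functions may be discontinuous \cite[section~4]{BHK1}.
\end{enumerate}

\subsection{Piecewise linear perturbations}
Let $\pi$ be periodic and piecewise linear, and let $\cP$ be the complex of its breakpoints and the intervals between them. The lines on which $x$, $y$ or $x+y$ is a breakpoint divide the plane into a polyhedral complex $\Delta\cP$. On the relative interior of a face $F$ of $\Delta\cP$, the function $\Delta\pi$ agrees with an affine function $\Delta\pi_F$. The following criterion is standard; we include its short proof.

\begin{lemma}\label{lem:criterion}
Let $\pi$ be minimal and piecewise linear, and let $\bpi$ be periodic and piecewise linear with $\bpi(0)=\bpi(f)=0$. Then $\bpi$ is effective if and only if $\Delta\bpi(z_k)\to0$ for every convergent sequence $z_k\in\R^2$ with $\Delta\pi(z_k)\to0$.
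\end{lemma}

\begin{proof}
Necessity follows from $\epsilon|\Delta\bpi|\le\Delta\pi$. For sufficiency, take a complex that contains the breakpoints of both functions. For each face $F$, the function $\Delta\bpi_F$ vanishes at every vertex of $F$ at which $\Delta\pi_F$ does. There are finitely many faces modulo $\Z^2$. So for some $\epsilon>0$ we have $\epsilon|\Delta\bpi_F|\le\Delta\pi_F$ at all vertices of all faces, and hence $\epsilon|\Delta\bpi|\le\Delta\pi$ everywhere. Thus $\pi\pm\epsilon\bpi$ are subadditive and symmetric, and they vanish on $\Z$. They are nonnegative, because a subadditive function $\theta$ with $\theta(x)<0$ has $\theta(kx)\le k\theta(x)$ and is unbounded.
\end{proof}

\section{A polynomial-time test for extremality}\label{sec:poly}

By (P3) and Lemma~\ref{lem:criterion}, extremality is a question about a linear system with exponentially many unknowns. We choose the unknowns so that all but polynomially many of the equations say that two unknowns are equal.

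\subsection{Counting orbits}
A \emph{pairing} on $\{1,\dots,N\}$ is an increasing or decreasing bijection between two intervals of integers in this set. It is given by four endpoints and a sign. The \emph{orbits} of a collection of pairings are the classes of the equivalence relation that they generate.

\begin{theorem}[Agol, Hass and Thurston {\cite[Theorems 12 and 16]{AHT}}]\label{thm:AHT}
The number of orbits of $k$ pairings on $\{1,\dots,N\}$ can be computed in time polynomial in $k$ and $\log N$. Let $w\colon\{1,\dots,N\}\to\Z_+^m$ be constant on each of $r$ given intervals that partition $\{1,\dots,N\}$, and have total weight at most $W$. Then the sums of $w$ over the orbits can be computed in time polynomial in $k$, $m$, $r$, $\log N$ and $\log W$.
\end{theorem}

We apply the second statement only when there are polynomially many orbits.

\subsection{Increments and jumps}
Let $\pi$ have $n$ breakpoints in $[0,1)$, including $0$ and $f$. Let $q$ be their least common denominator, and put $Q=4q$. Then $\log Q$ is polynomial in the input size. Consider the periodic piecewise linear functions $\bpi$ with breakpoints in $\frac1Q\Z$ and $\bpi(0)=0$. Denote one-sided limits by $\bpi(x\pm)$. For $j=1,\dots,Q$ and $[a,b]=[\frac{j-1}Q,\frac jQ]$ put
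\[
s_j=\bpi(b-)-\bpi(a+),\qquad t_{2j-1}=\bpi(a+)-\bpi(a),\qquad t_{2j}=\bpi(b)-\bpi(b-).
\]
This identifies our functions with the vectors $(s,t)\in\R^{3Q}$ whose entries sum to $0$.

Every value and one-sided limit of $\bpi$ at a grid point is the sum of an initial segment of $s$ and an initial segment of $t$. A \emph{point equation} states that a signed sum of at most three such quantities is zero. The equations $\bpi(f)=0$, $\sum s_j+\sum t_j=0$ and $t_j=0$ are of this form.

The \emph{increments} of an interval $[\frac iQ,\frac jQ]\subseteq[0,1]$ are $s_{i+1},\dots,s_j$, and its \emph{inner jumps} are $t_{2i+2},\dots,t_{2j-1}$. Together they determine $\bpi$ on the open interval up to an additive constant. For integer translates of the interval we use the same two lists.

\subsection{Proof of Theorem~\ref{thm:poly}}
The complex $\Delta\cP$ of $\pi$ has $O(n^2)$ faces in $[0,1]^2$, and their vertices lie in $\frac1q\Z^2$. For each such face $F$ we compute $F^0=\{\,z\in F\mid\Delta\pi_F(z)=0\,\}$. Since $\Delta\pi_F\ge0$ on $F$, this set is empty or a face of $F$. A convergent sequence in $\R^2$ meets only finitely many faces. So, by Lemma~\ref{lem:criterion}, $\bpi$ is effective if and only if $\bpi(f)=0$ and, for all $F$,
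\begin{equation}\label{eq:CF}
\Delta\bpi(z_k)\to0\quad\text{whenever $z_k\in\relint F$ converges to a point of $F^0$.}
\end{equation}

\emph{Step 1. The vertices of $F^0$.} The horizontal, vertical and diagonal lines through a vertex $z$ of $F^0$ divide the plane into a point, six open rays and six open sectors. Near $z$, the set $\relint F$ is a union of some of these. Within each, the limit of $\Delta\bpi$ at $z$ is a signed sum of three values or one-sided limits at grid points. Hence \eqref{eq:CF} at $z$ amounts to a bounded number of point equations. We impose them from now on.

\emph{Step 2. The other points of $F^0$.} There are three cases.

(a) \emph{$F^0=F$ is two-dimensional.} By (P2), condition \eqref{eq:CF} implies that all increments of the three projections of $F$ are equal and that all their inner jumps vanish. Conversely, these equations make $\Delta\bpi$ constant on the interior of $F$. The constant is $0$ by Step~1.

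(b) \emph{$F^0=F$ is an edge.} Suppose that $F=I\times\{b\}$. Then $\Delta\bpi$ is constant on $\relint F$ if and only if $I$ and $I+b$ have the same list of increments and the same list of inner jumps. Vertical edges are symmetric. If $F=\{\,(x,b-x)\mid x\in I\,\}$, the condition is that the lists of $b-I$ are those of $I$ in reverse order. Again the constant is $0$ by Step~1.

(c) \emph{$F$ is two-dimensional and $F^0$ is an edge.} Suppose that $F^0=I\times\{b\}$ and that $F$ lies above it. Let $x$ be interior to $I$. As $(x',y')\to(x,b)$ within the interior of $F$, the signs of $x'-x$ and $x'+y'-x-b$ can be
\[
(-,-),\quad(-,0),\quad(-,+),\quad(0,+),\quad(+,+).
\]
The five limits of $\Delta\bpi$ all vanish if and only if $\bpi$ is continuous at $x$ and at $x+b$, and $\bpi(x)+\bpi(b+)=\bpi(x+b)$. So \eqref{eq:CF} implies that $I$ and $I+b$ have the same list of increments and that their inner jumps vanish. Conversely, these equations make $\bpi(x)+\bpi(b+)-\bpi(x+b)$ constant on the interior of $I$. The constant is $0$ by the point equation of the sector next to $F^0$ at one of its ends. The other positions of $F^0$ are treated in the same way, with the reversed order of (b) for a diagonal edge.

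\emph{Step 3. Linear algebra.} Each statement in Step~2 that two lists agree is a pairing on the index set of $(s,t)$. The statement that a list is constant is the pairing $i\mapsto i+1$ on its indices. To make the list vanish we add one point equation, and to equate two constant lists we pair two single indices. We thus obtain $O(n^2)$ pairings on $\{1,\dots,3Q\}$ and $m=O(n^2)$ point equations. The function $\bpi$ is effective exactly when $(s,t)$ is constant on each orbit and satisfies the point equations.

Let $w(i)\in\Z^m$ be the column of the $i$th unknown in the point equations. Its entries are at most $3$ in absolute value, and $w$ is constant on each of $O(n^2)$ known intervals. By (P1) and (P3), $\pi$ is extreme if and only if the vectors $\sum_{i\in O}w(i)$, one for each orbit $O$, are linearly independent.

We count the orbits by Theorem~\ref{thm:AHT}. If there are more than $m$, then $\pi$ is not extreme. Otherwise we compute the orbit sums of the positive and negative parts of $w$ by the same theorem, and finish by Gaussian elimination.\qed

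\section{Arithmetic in parametrized pairing systems}\label{sec:arith}

\subsection{Pairing systems, blocks and constraints}
We now pass from integer intervals to real ones.

\begin{definition}
A \emph{pairing system} consists of an interval $[0,\ell)$, finitely many translations between half-open subintervals, and a subset called the \emph{window}. Its \emph{orbits} are the classes of the equivalence relation generated by the translations. The system is \emph{covered} if every orbit meets the window. A \emph{trap} is a nonempty finite set $O$ such that, whenever $|\epsilon|$ is small enough, $O+\epsilon$ is a union of orbits that miss the window.
\end{definition}

A covered system has no trap. A small translate of a trap is a trap, so a trap can be assumed to avoid any given finite set.

Let $\ell>0$, $0\le p_i<\ell$ and $w,w'\ge0$. The \emph{block} $(\ell;\,p_1,\dots,p_k;\,w,w')$ is the system on $[0,\ell)$ that pairs $x$ with $x+p_i$ for $0\le x<\ell-p_i$. Its window consists of the points $x<w$ and the points $x\ge\ell-w'$. We call the $p_i$ its \emph{periods}.

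\begin{definition}
A \emph{constraint} on variables $\xi\in\R^d$ consists of a rational polytope $P$ and finitely many blocks whose entries are rational affine functions of $\xi$; the entries must define blocks for all $\xi\in P$. A point $\xi$ \emph{satisfies} the constraint if $\xi\in P$ and all the blocks are covered. It \emph{weakly satisfies} the constraint if $\xi\in P$ and no block has a trap.
\end{definition}

We form conjunctions of constraints and substitute affine expressions for variables. Some constraints below have auxiliary variables, which are renamed at each use. When we say that such a constraint \emph{can be satisfied}, we mean with rational values of the auxiliary variables.

\subsection{Divisibility}
Let $\cDiv(x,y)$ consist of the inequalities $0\le x\le1$ and $\frac12\le y\le2$, and the block $(x+y;\,x;\,\frac x2,\frac x2)$.

\begin{lemma}\label{lem:div}
Suppose that these inequalities hold. If $y\in x\N$, the block is covered. Otherwise it has a trap.
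\end{lemma}

\begin{proof}
If $x=0$, the orbits are points and the window is empty. If $x>0$, the orbits are the residue classes modulo $x$. The window projects onto the two half-circles $[0,\frac x2)$ and $[y-\frac x2,y)$ of $\R/x\Z$. They fill the circle if $y\in x\Z$. Otherwise they miss an open arc, and the class of any residue in this arc, other than those of $0$ and $y$, is a trap.
\end{proof}

\subsection{A nonlinear inequality}
For a positive vector $v\in\R^3$ put $|v|=v_1+v_2+v_3$, and for $s\ge0$ define the block
\[
B(v,s)=\bigl(|v|;\ |v|-v_1,\,|v|-v_2,\,|v|-v_3;\ s,0\bigr).
\]
It pairs $[0,v_i)$ with $[|v|-v_i,|v|)$. Let $T(a,b,c)=(a+b+c,a,b)$, and let $H$ be the open cone of positive vectors with $\max_iv_i<\frac12|v|$.

\begin{lemma}\label{lem:rauzy}
Let $v$ be positive and let $k\ge0$ be an integer.
\begin{enumerate}[\rm(i)]
\item If $|v|\le s$, then $B(T^kv,s)$ is covered.
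\item If $v\in H$ and $|v|>2s$, then $B(T^kv,s)$ has a trap.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=(a,b,c)$, $\ell=|v|$ and $p=a+b$. The block $B(Tv,s)$ has length $\ell+p$ and periods $p$, $\ell+p-a$ and $\ell+p-b$. Define $r\colon[0,\ell+p)\to[0,\ell)$ by $r(x)=x$ for $x<\ell$ and $r(x)=x-p$ otherwise. Then $x$ and $r(x)$ lie in the same orbit of $B(Tv,s)$.

The map $r$ fixes the pair $(x,x+p)$ if $x<c$, and collapses it if $c\le x<\ell$. It sends the pair $(x,x+\ell+p-a)$, where $x<a$, to $(x,x+\ell-a)$, and likewise with $b$ in place of $a$. The pairs so obtained are exactly the generating pairs of $B(v,s)$. Hence the orbits of $B(Tv,s)$ are the preimages under $r$ of the orbits of $B(v,s)$.

By induction, every orbit of $B(T^kv,s)$ meets $[0,|v|)$. This proves (i). In case (ii), points near $\frac12|v|$ lie in no paired interval of $B(v,s)$ and are outside its window, so $\{\frac12|v|\}$ is a trap. Since $s\le\ell$, the preimage under $r$ of a trap that avoids $c$ is again a trap. Induction on $k$ proves (ii).
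\end{proof}

The characteristic polynomial $t^3-t^2-t-1$ of $T$ has a real root $\tau\in(1,2)$ and nonreal roots $\sigma,\bar\sigma$ with $|\sigma|=\tau^{-1/2}$. Choose a real linear isomorphism $(\rho,\zeta)\colon\R^3\to\R\times\mathbb C$ with
\[
\rho(Tv)=\tau\rho(v),\qquad\zeta(Tv)=\sigma\zeta(v).
\]
We take $\rho(v)=v_1+(\tau-1)v_2+v_3/\tau$, which is positive on positive vectors. Let $v^*$ be the vector with $\rho(v^*)=2$ and $\zeta(v^*)=0$. It is a positive multiple of $(\tau^2,\tau,1)$. Consider the compact set
\[
K=\{\,v\mid\rho(v)=1,\ 1\le|\zeta(v)|\le\tau^{3/2}\,\}.
\]
For $v\in K$ the vectors $v,Tv,T^2v$ form a basis of $\R^3$. So some matrix $M=g(T)$, with $g$ a rational polynomial, has $Mv\in H$ and $|Mv|>2$. These conditions are open in $v$. Hence there are finitely many such matrices $M_i$ with the following property:
\begin{equation}\label{eq:cover}
\text{for every $v\in K$ there is an $i$ with $M_iv\in H$ and $|M_iv|>2$.}
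\end{equation}
In each case $g(\tau)=\rho(Mv)>0$, so $M_iv^*$ is a positive multiple of $v^*$. Fix a rational box $U$, with $v^*$ in its interior, on which $\rho\ge1$, $|\zeta|\le1$ and all $M_iv$ are positive. Let $\cNear(v,s)$ consist of the conditions $v\in U$ and $0\le s\le1$, and the blocks $B(M_iv,s)$ for all $i$.

\begin{lemma}\label{lem:near}
If $\cNear(v,s)$ is weakly satisfied, then $|\zeta(v)|\le3s^{3/2}$. For each $s\in(0,1]$, it is satisfied by all $v$ in a neighborhood of $v^*$.
\end{lemma}

\begin{proof}
We may assume that $\theta=|\zeta(v)|/\rho(v)$ is positive. Since $\theta\le1$, there is an integer $k\ge0$ with $1\le\tau^{3k/2}\theta\le\tau^{3/2}$. Put $\lambda=\tau^{-k}\rho(v)$. Then $v'=\lambda^{-1}T^{-k}v$ lies in $K$. Choose $i$ for $v'$ as in \eqref{eq:cover}. We have $M_iv=T^k(\lambda M_iv')$, where $\lambda M_iv'\in H$ and $|\lambda M_iv'|>2\lambda$. As there is no trap, Lemma~\ref{lem:rauzy}(ii) gives $\lambda<s$. Using $\rho(v)\ge1$ and $\tau<2$, we obtain
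\[
|\zeta(v)|=\theta\rho(v)\le\tau^{3/2}\,\tau^{-3k/2}\rho(v)\le(\tau\lambda)^{3/2}\le3s^{3/2}.
\]

For the second claim, take $k$ so large that the positive vectors $T^{-k}M_iv^*=\tau^{-k}M_iv^*$ all have coordinate sum less than $s$. For $v$ near $v^*$, the vectors $T^{-k}M_iv$ are still positive with coordinate sum less than $s$. Now apply Lemma~\ref{lem:rauzy}(i).
\end{proof}

Fix $e\in\Q^3$ with $|\zeta(e)|\ge24$. Let $\cLess(\delta,s)$ be the conjunction of $0\le\delta\le1$, $\cNear(v,s)$ and $\cNear(v+\delta e,s)$, with $v$ auxiliary. Let $\cSmall(\delta,u)$ be the conjunction of $\cLess(\delta,s)$ and $\cLess(s,u)$, with $s$ auxiliary.

\begin{lemma}\label{lem:small}
If $\cSmall(\delta,u)$ is weakly satisfied, then $0\le\delta\le u^2/32$. For each $u\in(0,1]$, it can be satisfied for all sufficiently small $\delta\ge0$.
\end{lemma}

\begin{proof}
If $\cLess(\delta,s)$ is weakly satisfied, then $24\delta\le|\zeta(v+\delta e)|+|\zeta(v)|\le6s^{3/2}$, so $\delta\le\frac14s^{3/2}$. Applying this twice gives $\delta\le u^{9/4}/32\le u^2/32$.

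Given $s\in(0,1]$, choose a rational $v$ in the interior of the neighborhood in Lemma~\ref{lem:near}. Then $\cLess(\delta,s)$ is satisfied for all small $\delta\ge0$. We use this first to choose a rational $s>0$ for which $\cLess(s,u)$ can be satisfied, and then for $\delta$.
\end{proof}

\subsection{Multiplication and enumerable sets}
Let $\cMul(u,y;\delta,z)$ be the conjunction of
\[
1\le y\le2,\qquad0\le z\le u/4,\qquad\cDiv(u,y),\qquad\cSmall(\delta,u),\qquad\cDiv(u-\delta,\,y-z).
\]

\begin{lemma}\label{lem:mul}
If $\cMul(u,y;\delta,z)$ is weakly satisfied, then $y=au$ and $z=a\delta$ for some $a\in\N$. If $u\in(0,1]$, $a\in\N$ and $au\in[1,2]$, then $\cMul(u,au;\delta,a\delta)$ can be satisfied for all sufficiently small $\delta\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:div}, $y=au$ with $a\in\N$, and $a\le2/u$. By Lemma~\ref{lem:small}, $0\le\delta\le a\delta\le u/16$. The number
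\[
a\delta-z=(y-z)-a(u-\delta)
\]
is an integer multiple of $u-\delta$, and its absolute value is at most $u/4<u-\delta$. So it is $0$. The second claim follows directly from the same two lemmas.
\end{proof}

\begin{proposition}\label{prop:re}
For every recursively enumerable $\cA\subseteq\Q\cap[0,1]$ there is a constraint with the following two properties. Every $\xi$ that weakly satisfies it has $\xi_1\in\cA$. For every $x\in\cA$, it is satisfied by some rational $\xi$ with $\xi_1=x$.
\end{proposition}

\begin{proof}
The set $\{\,(a_1,a_2)\in\N^2\mid a_1/a_2-1\in\cA\,\}$ is recursively enumerable. By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, it is the projection of the set of positive integer solutions of a polynomial equation. Write this equation with positive coefficients on both sides, and give names to all intermediate results. This yields a finite system of equations of the forms $a_i=1$, $a_i+a_j=a_k$ and $a_ia_j=a_k$, in positive integer unknowns.

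Take variables $\xi_1\in[0,1]$ and $\delta$, and two variables $u_i,z_i$ for each unknown $a_i$. Impose
\[
\cDiv(\delta,1),\qquad\cMul(u_i,1;\delta,z_i)\ \text{ for all }i,\qquad\cMul(u_2,1+\xi_1;\delta,z_1).
\]
For the equations of the three forms impose, respectively,
\[
z_i=\delta,\qquad z_i+z_j=z_k,\qquad\cMul(u_i,1;z_j,z_k).
\]
All variables are bounded by the inequalities, so this is a constraint.

If it is weakly satisfied, then $\delta>0$, the numbers $a_i=1/u_i$ lie in $\N$, and $z_i=a_i\delta$. Hence the $a_i$ solve the system, and $(1+\xi_1)a_2=a_1$. Thus $\xi_1\in\cA$. Conversely, given a solution of the system, put $\xi_1=a_1/a_2-1$, $u_i=1/a_i$ and $z_i=a_i\delta$, where $1/\delta$ is a sufficiently large integer. By Lemmas~\ref{lem:div} and~\ref{lem:mul}, the constraint can be satisfied.
\end{proof}

\subsection{Reduction to a single system}
We now merge the inequalities and blocks of a constraint into one system in which all paired intervals have length $1$.

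\begin{lemma}\label{lem:normal}
Let $\Gamma$ be a constraint whose polytope $P$ lies in $C=[-\kappa,\kappa]^d$, where $\kappa\in\N$. There are $\Lambda\in\N$ and finitely many pairs of rational affine functions $\alpha_j,\beta_j\colon C\to[0,\Lambda-1]$ with the following properties. For $\xi\in C$, let $\Sigma(\xi)$ be the system on $[0,\Lambda)$, with window $[0,1)$, that pairs $\alpha_j(\xi)+x$ with $\beta_j(\xi)+x$ for $0\le x<1$ and all $j$.
\begin{enumerate}[\rm(i)]
\item If $\xi$ satisfies $\Gamma$, then $\Sigma(\xi)$ is covered.
\item If $\xi$ does not weakly satisfy $\Gamma$, then $\Sigma(\xi)$ has a trap.
\item Every variable occurs in some $\alpha_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Describe $P$ by inequalities $g(\xi)\ge0$, including those of $C$, scaled so that $|g|\le\frac14$ on $C$. For each inequality add a block with no periods and with $\ell=1$, $w=\frac12+g$ and $w'=\frac12$. It is covered if $g\ge0$ and has a trap otherwise. Multiply all entries of all blocks by an integer so large that $\ell-p\ge1$ on $P$ for every period $p$. Let $R\in\N$ bound the absolute values of all entries on $C$.

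For affine functions $\alpha,\beta$ with $|\beta-\alpha|\le10R$ on $C$, the \emph{tiles} of $(\alpha,\beta)$ are the half-open unit intervals that start at
\[
\alpha+\frac i{10R}\,(\beta-\alpha-1),\qquad i=0,\dots,10R.
\]
They always lie between $\min\{\alpha,\beta-1\}$ and $\max\{\alpha+1,\beta\}$. When $\beta-\alpha\ge1$, their union is $[\alpha,\beta)$.

Choose $\Lambda$ so that $[0,\Lambda)$ is partitioned into intervals $[o-5R,o+5R)$, one for each block. For each period $p$ of the block, pair every tile of $(o,\,o+\ell-p)$ with its translate by $p$. Pair every tile of $(o-5R,\,o+w)$ and of $(o+\ell-w',\,o+5R)$ with $[0,1)$. For all $\xi\in C$, these tiles and translates stay in $[o-5R,o+5R)$.

For $\xi\in P$, the result is a copy of each block on $[o,o+\ell)$. The points paired with $[0,1)$ are those in the windows of the blocks and those outside the blocks. For the blocks without periods this holds for all $\xi\in C$. This proves (i) and (ii). The inequalities of $C$ give (iii).
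\end{proof}

\section{Construction of three-slope functions}\label{sec:real}

Fix $\Gamma$, $C$ and $\Sigma(\xi)$ as in Lemma~\ref{lem:normal}. The aim of this section is the following statement. Together with Proposition~\ref{prop:re}, it proves Theorem~\ref{thm:univ}.

\begin{proposition}\label{prop:real}
There is a linear family $(\pi_\xi)_{\xi\in C}$ of minimal functions for $R_f(\R,\Z)$, with three fixed slopes, such that $\pi_\xi$ is extreme if $\Sigma(\xi)$ is covered, and is not extreme if $\Sigma(\xi)$ has a trap.
\end{proposition}

Away from the integers, $\pi_\xi$ will be at least $\frac13$, which makes subadditivity easy. The work lies in designing the set on which it equals $\frac13$.

\subsection{Flats, centers and links}
We build a graph. Each vertex is a \emph{flat}, which carries a compact rational interval that does not depend on $\xi$. Each edge is a \emph{link} and has a \emph{center} $t\in\R$. The link relates points $x$ and $y$ of its two flats when $x+y+t=0$. A \emph{fixed} link has a rational center of its own. The center of a \emph{sliding} link is one of $d$ shared points $\xi_1/\nu,\dots,\xi_d/\nu$, where $\nu$ is a common denominator of the coefficients of all $\alpha_j$ and $\beta_j$.

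Start with the flat $D=[0,\Lambda]$. Let $\alpha$ be one of the $\alpha_j$ or $\beta_j$. Write $\alpha(\xi)-\alpha(0)$ as a sum of terms $\pm\xi_k/\nu$ in which no variable occurs with both signs. By inserting zeros we get
\[
\alpha(\xi)=-t_1+t_2-\dots+t_r,
\]
where $r$ is even, $t_1=-\alpha(0)$, $t_r=0$, every other $t_i$ is $0$ or a sliding center, and no two consecutive $t_i$ are sliding. Attach a path of flats $I_0=D,I_1,\dots,I_r$ whose links have the centers $t_1,\dots,t_r$, where
\[
I_r=[0,1],\qquad I_{i-1}=\bigcup_{\xi\in C}\bigl(-t_i(\xi)-I_i\bigr)\quad(i=r,\dots,2).
\]
Then $-t_1-I_1=\alpha(C)+[0,1]\subseteq D$. So, for all $\xi\in C$ and all $i$, the reflection $y\mapsto-t_i-y$ maps $I_i$ into $I_{i-1}$. Composing these reflections gives an isometric embedding $\iota\colon I_i\to D$. For $i=r$ it is $y\mapsto\alpha(\xi)+y$.

For each $j$, identify the last flats of the paths for $\alpha_j$ and $\beta_j$, so that the two paths form a cycle. Finally, join $D$ to a new flat $S=[-\frac12,0]$ by a special fixed link whose center is the interval $S'=[-\frac12,0]$. This link relates all $x\in D$, $y\in S$ and $t\in S'$ with $x+y+t=0$.

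The flats, the centers of the fixed links and the $d$ sliding centers are called \emph{items}. Thus each link has three items. By Lemma~\ref{lem:normal}(iii), each sliding center belongs to a link.

\begin{lemma}\label{lem:labels}
The items can be given distinct integer labels $c(I)$ such that three labels, with repetition allowed, sum to zero exactly when they belong to the three items of a link. Moreover, $S$ has the largest label and $S'$ the smallest.
\end{lemma}

\begin{proof}
The sliding links are pairwise disjoint edges. Contract them to obtain a graph $G'$. Each cycle keeps at least four fixed links, so $G'$ is simple and has no triangle.

We first take labels in the free abelian group with a basis element $g$ for each vertex of $G'$ and further basis elements $h_1,\dots,h_d$. The $k$th sliding center gets $h_k$. A flat on no sliding link gets its $g$. The two ends of a sliding link with the $k$th center get $g$ and $-g-h_k$. A fixed center gets minus the sum of the labels of the ends of its link. So the labels of each link sum to zero.

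Modulo the $h_k$, the flats have distinct labels $\pm g$, a fixed center has a label $\pm g\pm g'$ for its edge $gg'$ of $G'$, and a sliding center has label $0$. It follows that all labels are distinct. By parity, a triple with sum zero contains two flats or none.

Suppose that it contains two. If the third item is a fixed center, the flats must be the ends of its link. If the third item is a sliding center, the flats are the ends of one sliding link, and the coefficients of the $h_k$ show that it is the center of that link.

Suppose that it contains none. Then its fixed centers give at most three edges of $G'$ that meet each vertex an even number of times. So there is no edge, or one edge taken twice. In neither case is the sum zero.

Now map the basis elements to successive powers of $100$, giving the largest power to that of $S$. The coefficients in a sum of three labels, or in a difference of two, are at most $6$ in absolute value. So no new relation appears, and $S$ and $S'$ receive the largest and smallest labels.
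\end{proof}

\subsection{The functions}
It is convenient to rescale by $\Pi(X)=30\,\pi(X/L)$. The period is then $L$, the right-hand side is $F=fL$, and symmetry reads $\Pi(X)+\Pi(F-X)=30$. Choose an integer $F\equiv18\pmod{36}$ and put $L=F/f$. The \emph{cell} of an item $I$ is the closed interval of radius $6$ about the point $F/3+12c(I)$, which lies in $6+12\Z$. We take $F$ so large that $L-F>30$ and all cells lie in $(18,F/2)$. Choose $\Omega\in\N$ such that all items lie in $[-\Omega,\Omega]$ for all $\xi\in C$. The \emph{placed item}
\[
\hat I=F/3+12c(I)+I/\Omega
\]
lies within distance $1$ of the midpoint of its cell.

Define an $L$-periodic background function by
\[
\Theta(X)=\begin{cases}
|X|&\text{if }|X|\le15,\\
18-\dist(X,\,6+12\Z)&\text{if }15\le X\le F-15,\\
30-|X-F|&\text{if }|X-F|\le15.
\end{cases}
\]
On $[F+15,L-15]$, let $\Theta$ be a triangular wave about the level $15$ that starts at this level and has slopes $\pm1$, amplitude at most $3$ and a whole number of periods. Since $F\equiv6\pmod{12}$, the function $\Theta$ is continuous and symmetric. On the cell of each item $I$ put
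\[
\Pi_\xi(X)=\min\bigl\{\Theta(X),\ 10+\dist(X,\hat I)\bigr\}.
\]
On the mirror images of the cells under $X\mapsto F-X$, define $\Pi_\xi$ by symmetry. Elsewhere in $[0,L]$ put $\Pi_\xi=\Theta$, and extend periodically.

Within distance $1$ of the ends of a cell we have $\Pi_\xi=\Theta$. Across the cell the graph rises from level $12$, falls to level $10$, stays there along $\hat I$, rises, and falls back to level $12$. Hence the functions $\Pi_\xi$ give a linear family $\pi_\xi$, with slopes $0$ and $\pm L/30$.

For use in Section~\ref{sec:lookup} we consider a slightly larger class.

\begin{definition}
A continuous, piecewise linear, periodic and symmetric function $\Pi$ is \emph{admissible for $\xi$} if the following hold.
\begin{enumerate}[\rm(i)]
\item It is $1$-Lipschitz.
\item It equals $\Pi_\xi$ outside the cells of the sliding centers and their mirror images.
\item On the cell of a sliding center, $\Pi\ge10$, with equality at most at the placed center.
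\end{enumerate}
\end{definition}

The function $\Pi_\xi$ itself is admissible for $\xi$. A triple $(X,Y,Z)$ with $X+Y+Z\equiv F\pmod L$ is \emph{tight} if $\Pi(X)+\Pi(Y)+\Pi(Z)=30$. By symmetry this says that $\Delta\Pi(X,Y)=0$.

\begin{lemma}\label{lem:tight}
An admissible function is minimal. Up to order and modulo $L$, each of its tight triples is of one of two kinds.
\begin{enumerate}[\rm(a)]
\item $|X|\le10$ and $\Pi(X+Y)-\Pi(Y)=|X|$.
\item $X,Y,Z$ are the placed copies of points $x,y,z$ of the three items of a link, with $x+y+z=0$.
\end{enumerate}
For $\Pi_\xi$, all triples of these two kinds are tight.
\end{lemma}

\begin{proof}
On a cell we have $\Pi\le18$ by the Lipschitz condition, so $\Pi\ge12$ on its mirror image. Hence $\Pi\ge10$ on $(10,L-10)$, with equality only on placed items.

Let $X+Y+Z\equiv F$. If $|X|\le10$, then
\[
\Pi(X)+\Pi(Y)+\Pi(Z)=30+|X|+\Pi(Y)-\Pi(X+Y)\ge30,
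\]
with equality exactly in case (a). If all three points lie in $(10,L-10)$, the sum is again at least $30$. So $\Pi$ is minimal by Theorem~\ref{thm:GJ}.

Equality in the second situation forces the points to lie in placed items $\hat I,\hat I',\hat I''$, and hence in $(0,F/2)$. Then $X+Y+Z=F$, that is,
\[
12\bigl(c(I)+c(I')+c(I'')\bigr)+(x+y+z)/\Omega=0.
\]
The second term is at most $3$ in absolute value, so both terms vanish. Lemma~\ref{lem:labels} now gives (b). The last assertion holds because $\Pi_\xi=10$ on all placed items.
\end{proof}

\subsection{Extremality}
The next two lemmas complete the proof of Proposition~\ref{prop:real}.

\begin{lemma}\label{lem:extreme}
If $\Sigma(\xi)$ is covered, then $\Pi_\xi$ is extreme.
\end{lemma}

\begin{proof}
Let $\bPi$ be an effective perturbation. It is Lipschitz by (P1), it satisfies $\bPi(F-X)=-\bPi(X)$, and it sums to zero over every tight triple.

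\emph{Step 1. The sloping pieces.} Apply (P2) to the triples of kind (a), as in the proof of the 2-Slope Theorem. It shows that $\bPi$ is affine on every rising piece of $\Pi_\xi$, with the slope that it has just to the right of $0$. Likewise it is affine on every falling piece, with the slope that it has just to the left of $0$.

\emph{Step 2. The horizontal pieces.} By (P2) applied to the special link, $\bPi$ has one slope $\mu$ on $\hat S$, on $\hat S'$ and on the placed copy of $[0,1]\subseteq D$. For any other link, the sum of the values of $\bPi$ at related points of its two flats is constant. So the derivatives of $\bPi$ at related points agree almost everywhere.

Let $u(x)$ be the derivative of $\bPi$ at the placed copy of $x\in D$. Going around the $j$th cycle gives $u(\alpha_j(\xi)+x)=u(\beta_j(\xi)+x)$ for almost all $x\in[0,1]$. The union of the orbits that meet a null set is a null set. Since $\Sigma(\xi)$ is covered, $u=\mu$ almost everywhere. Every flat other than $S$ embeds in $D$ along its path. Hence $\bPi$ has slope $\mu$ on all placed flats, on $\hat S'$, and on their mirror images. These are all the horizontal pieces.

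\emph{Step 3. The three slopes.} Let $\Phi(X)$ be the measure of the part of $[0,X]$ on which $\Pi_\xi$ is horizontal. By Steps 1 and 2,
\[
\bPi(X)=aX+b\,\Pi_\xi(X)+\gamma\,\Phi(X)\qquad(0\le X\le L)
\]
for some $a,b,\gamma\in\R$. Put $\Phi_0=\Phi(F/2)$, so that $\Phi(F)=2\Phi_0$. Let $X$ and $Y$ be the midpoints of $\hat S'$ and $\hat S$, and let $Z$ be the placed copy of $\frac12\in D$. This triple is tight and has sum $F$. The intervals $\hat S'$ and $\hat S$ have equal length and are the first and last placed items. So $\Phi(X)+\Phi(Y)=\Phi_0$ and $\Phi(Z)<\Phi_0$. From
\[
0=\bPi(X)+\bPi(Y)+\bPi(Z)-\bPi(F)=\gamma\,\bigl(\Phi(Z)-\Phi_0\bigr)
\]
we get $\gamma=0$. Then $\bPi(L)=0$ gives $a=0$, and $\bPi(F)=0$ gives $b=0$.
\end{proof}

\begin{lemma}\label{lem:notextreme}
If $\Sigma(\xi)$ has a trap, then no function that is admissible for $\xi$ is extreme.
\end{lemma}

\begin{proof}
Let $\Pi$ be admissible for $\xi$. Take a trap $O$ that avoids $0$, $1$, $\Lambda$ and the endpoints of all the intervals $\iota(I_i)$. For small $\epsilon>0$, the function $\phi(x)=\max\{0,\epsilon-\dist(x,O)\}$ vanishes at these points and on $[0,1]$. For $|\epsilon'|<\epsilon$ it has the constant value $\epsilon-|\epsilon'|$ on $O+\epsilon'$, which is a union of orbits. Therefore
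\begin{equation}\label{eq:inv}
\phi(\alpha_j(\xi)+x)=\phi(\beta_j(\xi)+x)\qquad\text{for all $j$ and all }x\in[0,1].
\end{equation}
On the placed copy of the flat $I_i$ of a path, where $i\ge0$, define $\bPi$ by $(-1)^i\phi\circ\iota$. By \eqref{eq:inv}, this is consistent on the flat where two paths end. Put $\bPi(F-X)=-\bPi(X)$ on the mirror images and $\bPi=0$ elsewhere in $[0,L]$, and extend periodically. Then $\bPi$ is continuous, piecewise linear and nonzero. It can be nonzero only at interior points of horizontal pieces of $\Pi$.

By Lemma~\ref{lem:criterion}, it remains to check that $\bPi$ sums to zero over the triples of Lemma~\ref{lem:tight}. For kind (a) with $X=0$, this is the relation $\bPi(F-Y)=-\bPi(Y)$. For kind (a) with $X\ne0$, the $1$-Lipschitz function $\Pi$ has slope $\pm1$ on the whole segment between $Y$ and $X+Y$. So $\bPi$ vanishes at $X$, $Y$ and $X+Y$, and hence at $Z$. For the special link all three values are zero, since its point in $D$ lies in $[0,1]$. For any other link, $\bPi$ vanishes at the center and takes opposite values at the two related points.
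\end{proof}

\begin{remark}
Apply Proposition~\ref{prop:real} to the one-variable constraint $\cDiv(\xi,1)$. This gives a linear family in which $\pi_\xi$ is extreme exactly for $\xi\in\{1,\frac12,\frac13,\dots\}$. An algorithm that makes a bounded number of field operations and comparisons accepts the rational points of a finite union of intervals. So, in this model, the test of Theorem~\ref{thm:poly} cannot be made strongly polynomial, as was expected in \cite[section~1]{BHK1}.
\end{remark}

\section{Extreme functions with a bounded number of breakpoints}\label{sec:lookup}

\subsection{Proof of Theorem~\ref{thm:lookup}}
For two slopes, extremality is the same as minimality. By Theorem~\ref{thm:GJ}, the problem is then a sentence in the first-order theory of the real field, which is decidable \cite{Tarski}.

For the other claims, fix a set $\mathcal K\subseteq\N$ that is recursively enumerable but not decidable. Apply Proposition~\ref{prop:re} to $\cA=\{\,1/a\mid a\in\mathcal K\,\}$. Choose an integer $\kappa\ge2$ with $P\subseteq[-\kappa/3,\kappa/3]^d$, and construct the family $\Pi_\xi$ on $C=[-\kappa,\kappa]^d$. Let $n$ be the number of points in one period at which $\Pi_\xi$ changes slope. It does not depend on $\xi$. Given $a\in\N$, we compute an instance whose answer is yes if and only if $a\in\mathcal K$.

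\emph{Step 1. The instance.} Put $\xi^0=(1/a,0,\dots,0)$, $r_1=\frac1{3a(a+1)}$, and $r_k=\kappa/3$ for $k\ge2$. In the cell of the $k$th sliding center, measure the coordinate from the midpoint, so that the cell is $[-6,6]$. Put $b_k=\xi^0_k/(\nu\Omega)$ and $\omega_k=r_k/(\nu\Omega)$. Then $b_k\pm3\omega_k\in[-1,1]$. We require
\begin{equation}\label{eq:dip}
\Pi(b_k)\le10+\omega_k,\qquad\Pi(b_k\pm3\omega_k)\ge10+2\omega_k .
\end{equation}

Call a linear piece of $\Pi_\xi$ \emph{moving} if it ends at a placed sliding center or at the mirror image of one. Every other piece lies on a line that is independent of $\xi$, and its domain contains a rational interval that is independent of $\xi$. For the neighbors of moving pieces we take the intervals $[-6,-5]$ and $[5,6]$ of the cell, and their mirror images. In each of these intervals, one per piece, choose $n+2$ rational points. We require that $\Pi$ agree with the line at these points.

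For a minimal function, $\pi(p)\ge c$ is equivalent to $\pi(f-p)\le1-c$. So, after undoing the scaling, all our requirements take the form $\pi(p_j)\le c_j$. They are met by $\pi_\xi$ whenever $|\xi_k-\xi^0_k|\le r_k$ for all $k$. In particular, the valid function $\pi_{\xi^0}$ meets them, so $\sum_jc_jy_j\ge1$ is a valid inequality.

If $a\in\mathcal K$, some rational $\xi\in P$ with $\xi_1=1/a$ satisfies the constraint. By Lemmas~\ref{lem:normal} and~\ref{lem:extreme}, $\pi_\xi$ is extreme. It meets the requirements and has $n$ breakpoints, three slopes and rational data.

\emph{Step 2. Counting breakpoints.} Conversely, let $\Pi$ be any continuous piecewise linear extreme function that has at most $n$ breakpoints per period and meets the requirements. The $n+2$ points chosen on a piece bound $n+1$ open gaps, and one of these contains no breakpoint of $\Pi$. On that gap, which we call an \emph{anchor}, $\Pi$ agrees with the line of the piece. Between two consecutive anchors, the members of our family have either one breakpoint or three.

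Where they have one, the two anchors have different slopes, so $\Pi$ has at least one. Where they have three, we may assume by symmetry that we are in the cell of the $k$th sliding center. Then $\Pi(X)=18+X$ from the left anchor to the first breakpoint, and $\Pi(X)=18-X$ from the last breakpoint to the right anchor. Both expressions are at least $12$ on the cell. With at most two breakpoints we would have $\Pi\ge12$ between the anchors, contrary to \eqref{eq:dip}. So $\Pi$ has at least three. These lower bounds add up to $n$, and hence they are all attained.

\emph{Step 3. The function is admissible.} Where there is one breakpoint between two anchors, it is the intersection of their lines. So $\Pi$ agrees with the members of the family outside the cells of the sliding centers and their mirror images. It is $1$-Lipschitz, because it is subadditive and equals $|X|$ near $0$.

In the cell of the $k$th sliding center, let $X_1<X_2<X_3$ be the breakpoints between the anchors. We have $\Pi\ge12$ on the cell outside $(X_1,X_3)$, and $\Pi(b_k)<12$. Therefore $b_k\in(X_1,X_3)$, and $\Pi$ strictly decreases on $[X_1,X_2]$ and strictly increases on $[X_2,X_3]$. Since $\Pi(b_k\pm3\omega_k)>\Pi(b_k)$, we get $|X_2-b_k|<3\omega_k$. Define $\xi_k=\nu\Omega X_2$. Doing this for all $k$ gives a point $\xi\in C$ with $|\xi_1-1/a|<\frac1{a(a+1)}$.

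The $k$th sliding center belongs to a link. Since $\xi\in C$, the two flats of this link contain related points, and $\Pi=10$ at their placed copies. Minimality gives $\Pi(X_2)\ge10$. Thus $\Pi$ is admissible for $\xi$.

\emph{Step 4. Conclusion.} By Lemma~\ref{lem:notextreme}, $\Sigma(\xi)$ has no trap. By Lemma~\ref{lem:normal} and Proposition~\ref{prop:re}, $\xi_1\in\cA$. The only unit fraction at distance less than $\frac1{a(a+1)}$ from $1/a$ is $1/a$ itself. Hence $a\in\mathcal K$.\qed

\subsection{Consequences}
The functions used in Step~1 are continuous with rational breakpoints, so they are facets whenever they are extreme. Also, every facet is extreme \cite[section~2.2.4]{Light}. Theorem~\ref{thm:lookup} therefore holds with ``facet'' in place of ``extreme function.'' It also limits what a search over finite grids can achieve.

\begin{corollary}
Let $f$ and $n$ be as in Theorem~\ref{thm:lookup}.
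\begin{enumerate}[\rm(i)]
\item The least number of breakpoints of a continuous piecewise linear extreme function that dominates a given valid inequality is not computable.
\item Consider the inequalities that are dominated by a continuous three-slope extreme function with rational data and at most $n$ breakpoints. No computable function of the inequality bounds the smallest common denominator of the breakpoints and values of such an extreme function.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate. A computable bound in (ii) would leave finitely many candidates. Each could be tested for minimality \cite[Theorem~3.11]{Light} and for extremality, which would decide the problem of Theorem~\ref{thm:lookup} for three-slope functions with rational data.
\end{proof}

We have not estimated $n$; the value given by our proof is very large. Our argument concerns the existence of an extreme member of a family, and it leaves open the corresponding universal question.

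\begin{openquestion}
Is it decidable whether \emph{all} rational members of a given linear family of three-slope minimal functions are extreme?
\end{openquestion}

\end{document}
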